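# Conditional Value-at-Risk Robust Optimization: A Short Convergence Proof and a Corrected Upper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mitchell and Nguyen minimize the average of the $k$ largest of $M$ independent and identically distributed (i.i.d.) costs. Their Theorem 2 states that, at a fixed decision, this average converges almost surely to the conditional value at risk (CVaR). We prove it in a few lines from the strong law of large numbers and monotonicity in $k$, for every distribution whose CVaR is defined. Their headline claim is that the expected optimal value is an upper bound on the value of the stochastic program whenever $k<M$. This claim cannot be proved at full strength, because a two-asset portfolio violates it for every $k$ and $M$. We give a short proof of a restricted version, for strongly convex costs that are nonconstant and have square-integrable gradients at the optimum. The bound then holds if at least $j$ observations are discarded and $M\ge 2j^2$, where $j$ is explicit and independent of $M$. Over all dimensions, both thresholds are sharp up to constant factors.

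*Keywords:* Conditional value at risk, strong law of large numbers, sample average approximation, optimizer's curse

## 1. Introduction

The portfolio problem of Markowitz (1952), like most stochastic programs (SP), must be solved with estimated inputs. The sample average approximation (SAA) minimizes the average of $M$ observed costs, and its optimal value is optimistic in expectation. This is a form of the optimizer's curse (Smith & Winkler (2006)). Mitchell & Nguyen (n.d.), henceforth MN, respond by averaging only the $k$ largest costs. They call this average the discrete conditional value at risk (DCVaR).

Two statements in MN can be regarded as the main theorem, and we treat both. The only one labeled a theorem is their Theorem 2, the almost sure convergence of DCVaR to CVaR. We give a short proof at full strength and remove its continuity assumption.

The statement announced in their abstract is their Proposition 6: for i.i.d. data,

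$$
\mathbb E[v^M_{\rm SAA}]\le v^*\le \mathbb E[v^k_{\rm DCVaR}],\qquad k=1,\dots,M-1, \tag{1}
$$

where the three quantities are the optimal values of the SAA, SP and DCVaR problems. **The second inequality in (1) is false.** We give a counterexample and then prove the inequality under additional assumptions.

### 1.1. Literature

For the convergence theorem, MN refer to Trindade et al. (2007). We know of three routes to this result. The first uses the strong law for linear functions of order statistics of van Zwet (1980), as in Proposition 4.1 of Acerbi & Tasche (2002). Those authors also outline a direct argument, which requires the limiting behavior of sample quantiles and the Glivenko–Cantelli theorem. The second route uses the $L^1$ convergence of the empirical quantile function (see Brazauskas et al. (2008)). The third writes CVaR as a minimum, following Rockafellar & Uryasev (2002), and then justifies exchanging the minimum with the limit (see Shapiro et al. (2021)).

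Our proof needs none of these intermediate results. Its ingredients are classical. The quantile transform appears, for example, in Proposition 3.2 of Acerbi & Tasche (2002). Monotone squeezing is familiar from renewal theory, and random thresholds are compared with fixed ones in extreme value statistics (Stupfler (2019)). We have not seen the theorem proved in this way, although an argument this elementary may be folklore.

A second stream of research concerns bias. The first inequality in (1) is found in Norkin et al. (1998) and Mak et al. (1999). Iyengar et al. (2023) and Tsang & Shehadeh (2024) study corrections of optimistic bias. Coppens & Patrinos (2023) use ordered costs to obtain upper confidence bounds at a fixed decision, and van Beesten et al. (2024) use a second sample to obtain upward biased estimators for risk-averse problems. In (1), by contrast, a single sample both selects and evaluates the decision.

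### 1.2. Summary of main contributions

- We disprove (1) within the minimum-variance model of MN.
- We prove their Theorem 2 from the strong law and monotonicity. The proof allows atoms, non-unique quantiles and infinite CVaR.
- For continuous integrable costs on a compact set with an integrable lower bound, we deduce consistency of the optimal value. We also determine when discarding a fixed fraction of the data eventually gives a strict upper bound. Without the lower bound, Propositions 4 and 8 of MN fail.
- Under strong convexity, with a nonconstant cost and a square-integrable gradient at the optimum, we prove a finite-sample version of (1) with explicit restrictions on $k$ and $M$.

Section 2 gives the counterexample, Section 3 the convergence results, and Section 4 the corrected bounds. Section 5 concludes. Proofs not given in the text are in the appendices.

### 1.3. Notations

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d., let $\mathcal X\subseteq\mathbb R^d$ be nonempty, and let $f(x,\xi)$ be real-valued and measurable in $\xi$. Except in Theorem 2, we take $f$ to be continuous in $x$, so that optimal values are measurable.

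Write $T_k(z_1,\dots,z_M)$ for the average of the $k$ largest of the numbers $z_m$. It is nonincreasing in $k$, nondecreasing in each $z_m$, and at least the average over any $k$ indices.

For a real random variable $Z$ and $\beta\in[0,1)$, put

$$
Q_Z(u)=\inf\{t:\mathbb P(Z\le t)\ge u\},\qquad C_\beta(Z)=\frac1{1-\beta}\int_\beta^1Q_Z(u)\,du .
$$

Then $Q_Z(u)\le t$ if and only if $u\le\mathbb P(Z\le t)$. Hence $Q_Z(U)$ has the law of $Z$ when $U$ is uniform on $(0,1)$. For $\beta>0$, the CVaR $C_\beta(Z)$ always exists in $(-\infty,\infty]$. For $\beta=0$ it equals $\mathbb E[Z]$, provided this exists in $[-\infty,\infty]$. When $Z$ has a density, $C_\beta(Z)$ is the tail expectation used by MN.

The objective functions are

$$
F(x)=\mathbb E[f(x,\xi)],\qquad F^\beta_{\rm CVaR}(x)=C_\beta(f(x,\xi)),\qquad F^k_{\rm DCVaR}(x)=T_k\big(f(x,\xi_1),\dots,f(x,\xi_M)\big).
$$

Their infima over $\mathcal X$ are $v^*$, $v^\beta_{\rm CVaR}$ and $v^k_{\rm DCVaR}$, and $v^M_{\rm SAA}=v^M_{\rm DCVaR}$.

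Beyond basic measure theory, we use only Kolmogorov's strong law: the averages of i.i.d. variables whose mean exists in $[-\infty,\infty]$ converge to that mean almost surely (a.s.).

## 2. A counterexample in DCVaR robust portfolio optimization

The upper bound fails with two assets and uniformly positive definite covariance matrices.

**Proposition 1.** *Let $\xi$ be uniform on $[-1,1]$, and let*

$$
\mathcal X=\{x\in\mathbb R^2:x\ge0,\ x_1+x_2=1\},\qquad f(x,\xi)=x^\top\begin{pmatrix}2+\xi&0\\0&2-\xi\end{pmatrix}x .
$$

*Then $\mathbb E[v^k_{\rm DCVaR}]<v^*$ for all $1\le k\le M$.*

*Proof.* Write $x=\frac12(1-u,1+u)$ with $|u|\le1$. Then $f(x,\xi)=1+u^2-u\xi$, so $v^*=1$. At $u=0$ every cost equals $1$, so $v^k_{\rm DCVaR}\le1$ for every sample. With probability $4^{-M}$ all the $\xi_m$ are at least $1/2$, and then every cost at $u=1/4$ is at most $15/16$. □

The error in Appendix C of MN is the identity $\mathbb E[\frac1M\sum_m f(\hat x,\xi_m)]=\mathbb E[F(\hat x)]$, applied to the DCVaR minimizer $\hat x$. It is valid for a decision independent of the sample, but $\hat x$ depends on the sample. In our example, the left side is less than $1$ and the right side is at least $1$.

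The example also refutes the first inequality of their Proposition 7, and the upper bound used in their optimality gap analysis.

## 3. Asymptotic analysis

### 3.1. Convergence of DCVaR to CVaR

Theorem 2 of MN is the case $k=\lfloor M(1-\beta)\rfloor$, with continuously distributed $\xi$, of the following statement.

**Theorem 2.** *Fix $x\in\mathcal X$ and $\beta\in[0,1)$. If $\beta=0$, assume that $F(x)$ exists in $[-\infty,\infty]$. Let $k=k_M\in\{1,\dots,M\}$ satisfy $k/M\to1-\beta$. Then*

$$
\lim_{M\to\infty}F^k_{\rm DCVaR}(x)=F^\beta_{\rm CVaR}(x)\quad\text{a.s.}
$$

*Proof.* Write $Q$ and $C_\gamma$ for the quantile function and CVaR of $f(x,\xi)$, and $T_n$ for the average of the $n$ largest of the first $M$ costs. The claim depends only on the law of the sequence of costs. We may therefore take the costs to be $Q(U_m)$, with $U_m$ i.i.d. uniform on $(0,1)$.

Let $N_\gamma$ count the indices $m\le M$ with $U_m>\gamma$. Since $Q$ is nondecreasing, these indices carry the $N_\gamma$ largest costs. For each $\gamma$ at which $C_\gamma$ is defined, the strong law gives, a.s.,

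$$
\frac{N_\gamma}M\to1-\gamma,\qquad T_{N_\gamma}=\frac M{N_\gamma}\cdot\frac1M\sum_{m=1}^MQ(U_m)\mathbf 1\{U_m>\gamma\}\to C_\gamma .
$$

Take $0<a<\beta<b<1$. If $\beta=0$, take $a=0$ instead, so that $N_a=M$. Almost surely, for all large $M$,

$$
1\le N_b\le k\le N_a,\qquad\text{and hence}\qquad T_{N_a}\le T_k\le T_{N_b}.
$$

Thus $C_a\le\liminf T_k\le\limsup T_k\le C_b$ a.s. Let $a,b\to\beta$ along sequences. Both bounds tend to $C_\beta$, because $\int_\gamma^1Q$ is continuous in $\gamma$ as an extended real function. □

The proof never locates the $k$-th largest cost and has no remainder term to estimate. For this reason, atoms and non-unique quantiles need no separate treatment.

### 3.2. Consistency of the DCVaR robust optimal value

Theorem 2 passes to optimal values through the covering argument of Wald (1949). Results of this type are standard (see Shapiro et al. (2021)). The version below treats a fixed fraction and a fixed number of discarded observations together.

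**Proposition 3.** *Assume that $\mathcal X$ is compact, that $f$ is continuous in $x$ and integrable for each $x$, and that $f(x,\xi)\ge-G(\xi)$ for all $x$, with $G$ integrable. If $k/M\to1-\beta$ with $\beta\in[0,1)$, then $v^\beta_{\rm CVaR}$ is attained and $v^k_{\rm DCVaR}\to v^\beta_{\rm CVaR}$ a.s. In particular, $v^{M-1}_{\rm DCVaR}\to v^*$ a.s.*

Proposition 4 of MN asserts the last conclusion under an exponential tail bound on each $f(x,\xi)$. Their Proposition 8 asserts convergence of the expectations under finite variances. Neither hypothesis suffices, even with compactness and continuity.

**Proposition 4.** *There is a cost $f$ on $\mathcal X=[0,1]^2$, continuous in $x$, with $\mathbb P(|f(x,\xi)|\ge t)\le e^{-t}$ for all $x$ and $t\ge0$, such that $v^*\ge-1$ but $v^{M-1}_{\rm DCVaR}\to-\infty$ a.s. and $\mathbb E[v^{M-1}_{\rm DCVaR}]\to-\infty$.*

## 4. Choice of $k$ for a valid upper bound

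### 4.1. Discarding a fixed fraction of the data

In Proposition 1, the cost of the optimal portfolio does not depend on $\xi$. In the setting of Proposition 3 with $\beta>0$, this is the only obstruction to a strict upper bound in large samples.

**Proposition 5.** *Let the assumptions of Proposition 3 hold with $\beta\in(0,1)$. Then $\mathbb E[v^k_{\rm DCVaR}]>v^*$ for all sufficiently large $M$ if and only if no minimizer $x^*$ of $F$ has an a.s. constant cost $f(x^*,\xi)$.*

### 4.2. Discarding a fixed number of observations

The appeal of (1) is that only one observation has to be discarded. Under strong convexity, a fixed number is enough.

**Assumption A.** The function $F$ has a minimizer $x^*$ at which $f(x^*,\xi)$ is integrable and not a.s. constant. There are $\lambda>0$ and a random vector $g(\xi)$, with $\mathbb E[g(\xi)]=0$ and $\sigma^2=\mathbb E\|g(\xi)\|^2<\infty$, such that for all $x\in\mathcal X$ and all $\xi$,

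$$
f(x,\xi)\ge f(x^*,\xi)+g(\xi)^\top(x-x^*)+\lambda\|x-x^*\|^2. \tag{2}
$$

For example, let $f(x,\Sigma)=x^\top\Sigma x$ on the simplex, where $\Sigma\succeq\lambda I$ has square-integrable entries. Then (2) holds with $g=2(\Sigma-\mathbb E[\Sigma])x^*$. To see this, expand the quadratic around $x^*$ and use the optimality condition $(\mathbb E[\Sigma]x^*)^\top(x-x^*)\ge0$.

Under Assumption A, define

$$
\delta=\tfrac12\,\mathbb E|f(x^*,\xi_1)-f(x^*,\xi_2)|>0,\qquad\kappa=\frac{\sigma^2}{\lambda\delta}.
$$

**Proposition 6.** *Let Assumption A hold, let $j\ge\kappa$ be a positive integer, and let $M\ge2j^2$. Then*

$$
\mathbb E[v^M_{\rm SAA}]\le v^*\le\mathbb E[v^k_{\rm DCVaR}],\qquad k=1,\dots,M-j .
$$

*In particular, if $\kappa\le1$, then (1) holds for every $M\ge2$.*

The proof forms $j$ pairs of observations and discards from each pair the one that is cheaper at $x^*$. Each pair adds $\delta$ to the expected total cost. Optimizing over $x$ then recovers at most $\sigma^2/\lambda$ in total, by the usual completion of the square.

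No constant can replace $\kappa$, and the condition on $M$ is also needed.

**Proposition 7.** *For every $\kappa>0$ and $M\ge2$, there is a problem in dimension $M^2+1$ that satisfies Assumption A with this value of $\kappa$ and has*

$$
\mathbb E[v^{M-j}_{\rm DCVaR}]-v^*\le\min\Big\{\frac{8j}{\kappa M},\frac{16}{\kappa^2}\Big\}-\frac1{8M},\qquad j=1,\dots,M-1 .
$$

*For this problem, the upper bound fails whenever $j<\kappa/64$ or $M<\kappa^2/128$.*

## 5. Conclusions

DCVaR converges to CVaR because it eventually lies between two averages over fixed tails, and the strong law applies to both. This proves Theorem 2 of MN for every distribution whose CVaR is defined.

Their upper bound in expectation is false as stated. Propositions 5 and 6 recover it under additional assumptions, which include a nonconstant cost at the optimum. The number of observations to discard depends on the problem, so $k=M-1$ does not by itself give a valid optimality gap.

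## References

Acerbi, C., & Tasche, D. (2002). On the coherence of expected shortfall. *Journal of Banking and Finance*, *26*, 1487–1503.

van Beesten, E. R., Koning, N. W., & Morton, D. P. (2024). Assessing solution quality in risk-averse stochastic programs. arXiv:2408.15690.

Brazauskas, V., Jones, B. L., Puri, M. L., & Zitikis, R. (2008). Estimating conditional tail expectation with actuarial applications in view. *Journal of Statistical Planning and Inference*, *138*, 3590–3604.

Coppens, P., & Patrinos, P. (2023). Ordered risk minimization: Learning more from less data. arXiv:2303.09196.

Iyengar, G., Lam, H., & Wang, T. (2023). Optimizer's information criterion: Dissecting and correcting bias in data-driven optimization. arXiv:2306.10081.

Mak, W. K., Morton, D. P., & Wood, R. K. (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, *24*, 47–56.

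Markowitz, H. (1952). Portfolio selection. *The Journal of Finance*, *7*, 77–91.

Mitchell, D., & Nguyen, P. A. (n.d.). Conditional Value-at-Risk robust optimization. Preprint.

Norkin, V. I., Pflug, G. C., & Ruszczyński, A. (1998). A branch and bound method for stochastic global optimization. *Mathematical Programming*, *83*, 425–450.

Rockafellar, R. T., & Uryasev, S. (2002). Conditional Value-at-Risk for general loss distributions. *Journal of Banking and Finance*, *26*, 1443–1471.

Shapiro, A., Dentcheva, D., & Ruszczyński, A. (2021). *Lectures on Stochastic Programming: Modeling and Theory* (3rd ed.). SIAM.

Smith, J. E., & Winkler, R. L. (2006). The optimizer's curse: Skepticism and postdecision surprise in decision analysis. *Management Science*, *52*, 311–322.

Stupfler, G. (2019). On a relationship between randomly and non-randomly thresholded empirical average excesses for heavy tails. *Extremes*. doi:10.1007/s10687-019-00351-5.

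Trindade, A. A., Uryasev, S., Shapiro, A., & Zrazhevsky, G. (2007). Financial prediction with constrained tail risk. *Journal of Banking and Finance*, *31*, 3524–3538.

Tsang, M. Y., & Shehadeh, K. S. (2024). On the trade-off between distributional belief and ambiguity: Conservatism, finite-sample guarantees, and asymptotic properties. arXiv:2410.19234.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics*, *20*, 595–601.

van Zwet, W. R. (1980). A strong law for linear functions of order statistics. *The Annals of Probability*, *8*, 986–990.

## Appendix A. Proof of Proposition 3.

*Proof.* For $x\in\mathcal X$, let $Y_{x,n}(\xi)$ be the infimum of $f(\cdot,\xi)$ over $B_{x,n}=\{y\in\mathcal X:\|y-x\|<1/n\}$. It lies between $-G(\xi)$ and $f(x,\xi)$. By continuity, it is measurable and increases to $f(x,\xi)$ as $n\to\infty$.

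Since $\{f(x,\xi)\le t\}$ is the decreasing intersection of the events $\{Y_{x,n}\le t\}$, the quantile functions of $Y_{x,n}$ increase to that of $f(x,\xi)$. Monotone convergence gives

$$
C_\beta(Y_{x,n})\uparrow F^\beta_{\rm CVaR}(x). \tag{A.1}
$$

On $B_{x,n}$ we have $F^\beta_{\rm CVaR}\ge C_\beta(Y_{x,n})$. So $F^\beta_{\rm CVaR}$ is lower semicontinuous and attains its finite minimum. Theorem 2, applied at a minimizer, gives $\limsup v^k_{\rm DCVaR}\le v^\beta_{\rm CVaR}$ a.s.

Now fix $c<v^\beta_{\rm CVaR}$. By (A.1) and compactness, finitely many of the balls cover $\mathcal X$ and have infima $Y_1,\dots,Y_r$ with $C_\beta(Y_i)>c$. By Theorem 2,

$$
v^k_{\rm DCVaR}\ge\min_{i\le r}T_k\big(Y_i(\xi_1),\dots,Y_i(\xi_M)\big)\to\min_{i\le r}C_\beta(Y_i)>c\quad\text{a.s.}
$$

Let $c\uparrow v^\beta_{\rm CVaR}$ along a sequence. □

## Appendix B. Proof of Proposition 4.

*Proof.* Let $\xi=(U,H)$ have independent components, with $U$ uniform on $[0,1]$ and $\mathbb P(H>t)=t^{-1/3}$ for $t\ge1$. Set

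$$
f(x,\xi)=-H\max_{i=1,2}\big(1-4e^H|x_i-U|\big)^+ .
$$

We have $|f|\le H$. Given $H$, the probability that $f(x,\xi)\ne0$ is at most $e^{-H}$. Hence $\mathbb P(|f(x,\xi)|\ge t)\le e^{-t}$, and so $v^*\ge-1$.

Suppose that two of $H_1,\dots,H_M$ exceed $M^2$, and take $x_1,x_2$ to be the corresponding values of $U$. Then two costs are below $-M^2$, no cost is positive, and only one cost is discarded. Therefore $v^{M-1}_{\rm DCVaR}\le-M$.

The supposition fails with probability at most $M(1-M^{-2/3})^{M-1}$, which is summable in $M$. The Borel–Cantelli lemma gives the almost sure divergence. The expectations diverge as well, because $v^{M-1}_{\rm DCVaR}\le0$ always. □

## Appendix C. Proof of Proposition 5.

*Proof.* If a minimizer of $F$ has an a.s. constant cost, then evaluating DCVaR there gives $v^k_{\rm DCVaR}\le v^*$ a.s., for all $k$ and $M$.

Suppose that there is no such minimizer. For integrable $Z$,

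$$
C_\beta(Z)-\mathbb E[Z]=\frac1{1-\beta}\int_0^\beta\!\int_\beta^1\big(Q_Z(t)-Q_Z(s)\big)\,dt\,ds\ge0,
$$

with equality only if $Z$ is a.s. constant. Let $\bar x$ minimize $F^\beta_{\rm CVaR}$. Then $v^\beta_{\rm CVaR}\ge F(\bar x)\ge v^*$, and the two inequalities cannot both be equalities. Thus $v^\beta_{\rm CVaR}>v^*$.

The variables $v^k_{\rm DCVaR}+\frac1M\sum_mG(\xi_m)$ are nonnegative, because $v^k_{\rm DCVaR}\ge v^M_{\rm SAA}$. By Proposition 3 and the strong law, they converge a.s. to $v^\beta_{\rm CVaR}+\mathbb E[G(\xi)]$. Fatou's lemma gives $\liminf\mathbb E[v^k_{\rm DCVaR}]\ge v^\beta_{\rm CVaR}>v^*$. □

## Appendix D. Proof of Proposition 6.

*Proof.* Put $Z_m=f(x^*,\xi_m)$ and $g_m=g(\xi_m)$. The first inequality follows from $v^M_{\rm SAA}\le\frac1M\sum_mZ_m$. By monotonicity in $k$, it suffices to prove the second for $k=M-j$. Note that $k\ge M/2$.

From each pair $\{1,2\},\dots,\{2j-1,2j\}$, delete the index with the smaller $Z_m$, deleting the even index in a tie. Let $I$ be the set of the $k$ remaining indices in $\{1,\dots,M\}$, and let $W=\sum_{m\in I}g_m$. Averaging (2) over $I$ and completing the square gives, for every $x$,

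$$
F^k_{\rm DCVaR}(x)\ge\frac1k\sum_{m\in I}f(x,\xi_m)\ge\frac1k\sum_{m\in I}Z_m-\frac{\|W\|^2}{4\lambda k^2}. \tag{D.1}
$$

Since $\mathbb E[\max(Z_1,Z_2)]=v^*+\delta$, we have $\mathbb E[\sum_{m\in I}Z_m]=kv^*+j\delta$.

Write $W=W_1+W_2$, where $W_1$ collects the $j$ terms with $m\le2j$. The Cauchy–Schwarz inequality gives $\|W_1\|^2\le j\sum_{m\le2j}\|g_m\|^2$. The sum $W_2=\sum_{m>2j}g_m$ is centered and independent of $W_1$. Therefore

$$
\mathbb E\|W\|^2\le2j^2\sigma^2+(M-2j)\sigma^2\le2M\sigma^2\le4k\sigma^2 .
$$

Taking the infimum over $x$ in (D.1), and then expectations, yields

$$
\mathbb E[v^k_{\rm DCVaR}]\ge v^*+\frac{j\delta}k-\frac{\sigma^2}{\lambda k}=v^*+\frac{\delta(j-\kappa)}k\ge v^*. \qquad\square
$$

## Appendix E. Proof of Proposition 7.

*Proof.* Put $\epsilon=4/\kappa$ and $k=M-j$. Let $\xi=(\eta,\zeta)$ have independent components, with $\eta$ uniform on $\{-1,1\}$ and $\zeta$ uniform on the signed coordinate vectors of $\mathbb R^{M^2}$. For $x=(u,w)\in\mathcal X=\mathbb R\times\mathbb R^{M^2}$, set

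$$
f(x,\xi)=\epsilon\eta-\xi^\top x+\|x\|^2 .
$$

Assumption A holds with $x^*=0$, $v^*=0$, $g=-\xi$, $\lambda=1$, $\sigma^2=2$ and $\delta=\epsilon/2$. These values give the prescribed $\kappa$.

Let $A$ be the event that $\zeta_1,\dots,\zeta_M$ lie on distinct axes. Then $\mathbb P(A)\ge1-\binom M2/M^2\ge1/2$. Choose $w=\mathbf 1_A\sum_m\zeta_m/(2M)$. For every $m$,

$$
f\big((u,w),\xi_m\big)=u^2+(\epsilon-u)\eta_m-\frac{\mathbf 1_A}{4M}.
$$

The choice $u=\epsilon$ gives $\mathbb E[v^k_{\rm DCVaR}]\le\epsilon^2-1/(8M)$.

For the choice $u=0$, let $T=T_k(\eta_1,\dots,\eta_M)$. Each discarded $\eta_m$ is at least $-1$, so $kT\le\sum_m\eta_m+j$. Adding $jT\le j$ and taking expectations gives $\mathbb E[T]\le2j/M$. Hence $\mathbb E[v^k_{\rm DCVaR}]\le2\epsilon j/M-1/(8M)$.

Substituting $\epsilon=4/\kappa$ in the two bounds completes the proof. □
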